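# Limited Exposure Makes Utilitarian Alignment Strategy-Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Response times reveal how strongly a labeler prefers one option to another. Echenique, Fallah, Huang and Jordan recently used them to estimate population-average utility from one anonymous comparison per labeler. However, a labeler who knows that fast answers count for more can answer fast. We ask whether the utilitarian optimum can be reached when labelers are strategic and no payments are made. We keep the information structure of the drift-diffusion model, in which a labeler perceives a comparison only through a noisy evidence stream, and let her act on that stream as she pleases.

For any finite set of alternatives and arbitrary bounded utilities, we give a rule based on brief, fixed exposures. Sincere answering is exactly a dominant strategy, and the utilitarian regret with $n$ labelers is $O(n^{-1/3})$. This rate is optimal among all strategy-proof mechanisms that show each labeler one pair of alternatives, however they use response times. If the platform can also secretly dilute a comparison, the barrier disappears. For heterogeneous linear preferences we then obtain exact strategy-proofness with regret $O(\sqrt{\log n/n})$, from one binary answer per labeler.

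## 1 Introduction

Preference data for aligning language models are pooled from anonymous people who disagree. A natural target is their average utility, but binary choices do not reveal preference intensity, and methods based on choices alone can miss this target by a wide margin (Siththaranjan et al., 2024; Gölz et al., 2025).

Echenique et al. (2026) propose to measure intensity by response time. In the drift-diffusion model (DDM) with a common boundary $b$, they construct a weight $w_b$ such that the choice $Z$ and response time $T$ give an unbiased estimate $Zw_b(T)$ of the labeler's utility difference. They present this as a way around Arrow's theorem, since utilities that can be measured can be averaged.

A second impossibility theorem stands in the way of using this measurement. Gibbard (1973) and Satterthwaite (1975) show that nontrivial voting rules can be manipulated, and rules that respond to intensity are especially exposed (Hylland, 1980). Response time is under the labeler's control, and $w_b(t)\sim b/t$ as $t\downarrow0$. A labeler with utility difference $v$ who reports her first impression at a small time $t$ has expected score about $bv\sqrt{2/(\pi t)}$. She can therefore make her influence arbitrarily large.

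There is still reason for hope. A labeler can lie, but she cannot use evidence that she has not yet received. We determine how much this constraint allows a platform to achieve.

- **A strategy-proof utilitarian rule.** For $m$ alternatives and arbitrary bounded utilities, we show each labeler a random pair for a short, fixed time. Sincere answering is a dominant strategy, with no payments and no large-population approximation. The regret is $O((m^2\log m/n)^{1/3})$ (Theorem 1).
- **A matching lower bound for every use of response time.** A labeler with weak preferences can imitate the entire evidence stream of one with strong preferences, in real time, and obtain more than proportional influence (Lemma 1). Consequently, no finite-variance response-time score stays unbiased under optimal behavior. Moreover, every strategy-proof mechanism with one plain comparison per labeler has regret $\Omega(n^{-1/3})$ (Theorem 2).
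- **A near-parametric rate through hidden dilution.** If the platform can secretly scale down the difference between two options, it can count some answers in reverse without giving anyone a reason to lie. For heterogeneous linear preferences and any nondegenerate distribution of pairs, this gives a strictly strategy-proof mechanism with regret $O(\sqrt{\log n/n})$ (Theorem 3).

Our mechanisms need no decision boundary, common or otherwise. They do need control over exposure, and they need comparisons to be blind in the sense of Assumption 1 below.

### 1.1 Related Work

**Response-time-based inference.** Response times have been used to recover preferences by Alós-Ferrer et al. (2021) and Echenique et al. (2025). Our starting point is Echenique et al. (2026), who treat anonymous heterogeneous labelers. In these papers respondents do not try to influence the analyst's conclusion. Konovalov and Krajbich (2023) find experimentally that, in some conditions, bargainers do manipulate their response times. Fudenberg et al. (2018) derive decision boundaries from optimal learning about a Brownian signal, and we use the same signal. Fixed exposure is the classical interrogation protocol (Bogacz et al., 2006).

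**Strategic feedback in alignment.** The closest work on incentives is by Kleine Buening et al. (2025). Their labelers know their rewards and the items being compared. They show that every strategy-proof algorithm loses a factor $n$ in worst-case welfare, and they give an approximately strategy-proof algorithm on a restricted domain. Wojtowicz et al. (2026) connect the deterministic limit of standard reward learning to strategy-proof voting by issues. We restrict the labeler's information instead of her preferences.

**Escaping impossibility theorems.** Known routes include payments (Lalley and Weyl, 2018), linking many decisions (Jackson and Sonnenschein, 2007), approximate incentives (Birrell and Pass, 2011), and ignorance of other people's votes (Majumdar and Sen, 2004). Sun et al. (2023) use deadlines to elicit gradually acquired preferences about a reform.

Three earlier ideas enter our constructions. First, noisy voting can weight people by intensity, as in probabilistic voting (Lindbeck and Weibull, 1987). Second, the slope of a mixed choice probability at zero identifies the mean coefficient (Fox et al., 2012). Third, a rarely used, strictly truthful mechanism can absorb small incentive errors (Nissim et al., 2012). To our knowledge, exact strategy-proofness with vanishing utilitarian regret in this model is new, as are the imitation lemma and the optimal rate.

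## 2 Preliminaries

**The utilitarian objective.** Let $\mathcal X$ be a finite set of $m\ge2$ alternatives. The utilities $u_1,\dots,u_n:\mathcal X\to\mathbb R$ are i.i.d. from an unknown distribution $F$. Every utility satisfies $\max u-\min u\le M$ for a known $M$. Write $\mathrm{AvgUtil}(x)=\mathbb E[u_i(x)]$. A mechanism that selects $\hat x$ has regret

$$\mathrm{Reg}_F=\max_x\mathrm{AvgUtil}(x)-\mathbb E[\mathrm{AvgUtil}(\hat x)].$$

We also cover the regularized objective used in alignment. Fix a reference policy $\nu_{\rm ref}$ with full support, and let

$$J_\gamma(\nu)=\mathbb E_{x\sim\nu}[\mathrm{AvgUtil}(x)]-\gamma\,\mathrm{KL}(\nu\,\|\,\nu_{\rm ref}),\qquad \nu_\gamma[r](x)\propto\nu_{\rm ref}(x)e^{r(x)/\gamma}.$$

The policy $\nu_\gamma[r]$ maximizes this objective with $r$ in place of $\mathrm{AvgUtil}$. Its limit $\nu_0[r]$ as $\gamma\downarrow0$ is supported on the maximizers of $r$.

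**Drift-diffusion evidence.** Each labeler sees one comparison. In a *plain* comparison of $(x,y)\in\mathcal X^2$, she observes

$$W_t=vt+B_t,\qquad v=u_i(x)-u_i(y),$$

for as long as the platform displays the pair. The standard Brownian motions $B$ are independent across labelers.

**Assumption 1 (Blind comparisons).** *A labeler knows the mechanism, but she learns about the platform's random choices for her own comparison only through $W$.*

This is the information structure of the DDM, where the displayed pair affects behavior only through the drift. It idealizes a blind test between policies whose names are hidden.

**Strategic labelers.** We impose no stopping boundary. Each labeler acts to maximize her expected utility from the selected alternative, and there are no payments.

A *fixed-exposure mechanism* displays the comparison for a time $\tau$ and then asks for an answer $Z\in\{+1,-1\}$, where $+1$ denotes the first option. The *sincere* answer is $Z=\operatorname{sign}(W_\tau)$. Its mean is

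$$\chi(v)=2\Phi(v\sqrt\tau)-1,$$

where $\Phi$ is the standard normal distribution function.

**Definition 1.** A fixed-exposure mechanism is *strategy-proof* if the sincere answer maximizes a labeler's expected utility among all randomized functions of $(W_t)_{t\le\tau}$. This must hold for every utility she may have and every realization of the other labelers' questions and answers. The mechanism is *strictly* strategy-proof if the maximizer is almost surely unique whenever her utility is nonconstant.

Since sincerity is optimal for each utility, it is optimal under any belief about her own utility or those of others.

By Girsanov's theorem, the likelihood ratio of drift $v$ against drift zero, for a path ending at $W_\tau=w$, is $\ell_w(v)=e^{vw-v^2\tau/2}$. Its odd part is

$$\Lambda_w(v)=\sinh(vw)\,e^{-v^2\tau/2}.$$

Let "gain" denote the labeler's benefit from answering $+1$ rather than $-1$, given the question the platform drew. By Bayes' rule, sincerity is optimal if

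$$\Gamma(w):=\mathbb E\big[\text{gain}\cdot\ell_w(\text{drift})\big]\tag{1}$$

satisfies $w\,\Gamma(w)\ge0$ for all $w$. It is uniquely optimal if the inequality is strict for $w\neq0$.

**Roadmap.** Section 3 determines the optimal rate for plain comparisons. Section 4 introduces hidden dilution and treats linear preferences. Appendix A contains the full proofs.

## 3 Strategy-Proof Aggregation from Plain Comparisons

### 3.1 A strategy-proof rule with vanishing regret

For a short exposure, $\chi(v)$ is nearly linear in $v$, so a count of sincere answers estimates average utility. The difficulty lies in the incentives. With three or more alternatives, a labeler may want to vote against a good alternative that threatens her favorite. The following mechanism removes this motive.

**Mechanism 1.** Independently for each labeler $i$:

1. Draw an ordered pair $(x,y)$ of distinct alternatives uniformly. Display it for time $\tau$ and record the answer $Z$.
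2. Form a ballot $G_i\in[-1,1]^{\mathcal X}$. With probability $1/2$ set $G_i(x)=Z$, and otherwise set $G_i(y)=-Z$. Fill the remaining $m-1$ coordinates with independent uniform variables on $[-1,1]$.

Then select $\hat x\sim\hat\nu:=\nu_\gamma[\hat r]$, where

$$\hat r=\frac{m-1}{n}\sqrt{\frac{\pi}{2\tau}}\;\sum_{i=1}^nG_i .$$

**Theorem 1 (Strategy-proof utilitarian aggregation).** *If $0<\tau\le M^{-2}$, then Mechanism 1 is strategy-proof for every $n$ and every $\gamma\ge0$. It is strictly strategy-proof for $\gamma>0$.*

*If $h:=(m^2\log m/n)^{1/3}\le1$ and $\tau=h/M^2$, then for every $F$,*

$$\max_\nu J_\gamma(\nu)-\mathbb E[J_\gamma(\hat\nu)]\le 2.2\,M\Big(\frac{m^2\log m}{n}\Big)^{1/3}.$$

*For $\gamma=0$, the left side is $\mathrm{Reg}_F$.*

*Proof sketch:* The uniform coordinates turn the effect of one answer into an exact average of derivatives of the policy. As a result, $\Gamma(w)$ is a positive multiple of an average covariance between the labeler's utility $u$ and the function $s(x)=\sum_y\Lambda_w(u(x)-u(y))$. When $w>0$ and $M^2\tau\le1$, the function $\Lambda_w$ is increasing on $[-M,M]$. Hence $s$ and $u$ order the alternatives in the same way, and their covariance is nonnegative. The regret bound balances a bias of order $\tau$ against noise of order $(n\tau)^{-1/2}$. See Appendix A.1. ∎

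### 3.2 Imitating a stronger preference in real time

Mechanism 1 ignores response times. With nonstrategic labelers and a known boundary, the weight $w_b$ gives the faster rate $n^{-1/2}$. We now show why no incentive-compatible scheme matches it.

Fix an alternative $x^\circ$ and consider the four utilities

$$u=V\cdot\mathbf 1_{\{x^\circ\}},\qquad V=S\iota,\qquad S\in\{\pm1\},\quad \iota\in\{\kappa M,M\},\quad\kappa=\tfrac14 .\tag{2}$$

We call a labeler *weak* or *strong* according to her intensity $\iota$. She knows her intensity. Before looking, she regards her sign $S$ as a fair coin, independent of everything else. By Brownian scaling we may take $M=1$.

**Lemma 1 (Imitation).** *There is an absolute constant $C_0$ with the following property. Let $S$ be a fair sign, let $W_t=\kappa St+B_t$, and let $B'$ be an independent Brownian motion. For every $\varepsilon\in(0,1/48]$ there is a continuous process $\widehat W=\Psi(W,B')$ such that:*

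1. *$\widehat W_t$ depends only on $(W_s,B'_s)_{s\le t}$, and $\Psi(-W,-B')=-\Psi(W,B')$.*
2. *$\widehat W$ has the law of a strong labeler's evidence. That is, $\widehat W_t=\widehat St+\widehat B_t$ for a fair sign $\widehat S$ and an independent Brownian motion $\widehat B$.*
3. *For every functional $f$ with $f(\widehat W)\in L^2$,*

$$\Big|\,\mathbb E[Sf(\widehat W)]-\kappa(1+\varepsilon)\,\mathbb E[\widehat Sf(\widehat W)]\,\Big|\le C_0\,\varepsilon^{3/2}\,\|f(\widehat W)\|_2 .\tag{3}$$

A utilitarian rule should give a weak labeler $\kappa$ times the influence of a strong one. By (3), she can secure $\kappa(1+\varepsilon)$ times that influence, up to an error of smaller order than $\varepsilon$.

*Proof sketch:* The weak labeler magnifies the movements of her posterior mean to produce a fictitious one. She reads her own evidence at exactly the pace that gives the fictitious posterior the volatility of a strong labeler's. Posteriors slow down as they approach certainty, and the fictitious one is further along, so she can fall behind in her reading. She spends this unread evidence on tracking the truth more closely, by a factor $1+\varepsilon$. She must occasionally stop to save up again, but only for a total time of order $\varepsilon$. See Appendix A.2. ∎

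**Corollary 1 (No score survives optimal behavior).** *Let $X$ be any score computed from the timed messages of a labeler with drift $V$, such as $X=Zw(T)$. Suppose weak and strong labelers each use a strategy that maximizes $\mathbb E[VX]$. If the strong labeler's score has finite variance and $\mathbb E[SX\mid\text{strong}]>0$, then*

$$\mathbb E[SX\mid\text{weak}]>\kappa\,\mathbb E[SX\mid\text{strong}].$$

*In particular, no score with finite variance satisfies $\mathbb E[X\mid V]=V$ under optimal behavior.*

The proof is in Appendix A.3.

### 3.3 The optimal rate

We now allow arbitrary messages and arbitrary aggregation. A *timed mechanism* interviews the labelers in turn. Labeler $i$ first reports what she knows about her utility. The platform then chooses one plain comparison for her, as a function of a private seed and all reports so far. She reports a continuous evidence path in real time, so her report at time $t$ may use only $(W_s)_{s\le t}$ and private randomness. Finally, the platform selects an alternative as a measurable function of its seed and all reports.

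By the revelation principle, this class covers choices with response times, confidence ratings, changes of mind and deadlines. The platform simply runs the labeler's equilibrium strategy on the reported path. The mechanism need not be anonymous or additive.

**Definition 2.** A timed mechanism is *weakly strategy-proof* if a labeler with the knowledge and beliefs described after (2) can gain at most $M/(8n)$ by misreporting. This is required only when the other labelers report truthfully and are i.i.d. from some distribution on the four utilities (2).

This requirement is much weaker than Definition 1. It holds for every mechanism in which, for each belief about her own utility, a labeler has some dominant strategy. That strategy may depend on the belief.

**Theorem 2 (The price of strategy-proofness).** *There is an absolute constant $c>0$ such that, for all $m\ge2$ and $n\ge1$, every weakly strategy-proof timed mechanism satisfies*

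$$\sup_F\mathrm{Reg}_F\ge c\,M\,n^{-1/3}.$$

*Hence, for fixed $m$, the optimal worst-case regret from plain comparisons is $\Theta(Mn^{-1/3})$. Mechanism 1 attains it without recording response times.*

*Proof sketch:* Move weak labelers toward $x^\circ$ and strong labelers away from it, in the ratio $1:\kappa(1+\varepsilon)$. The average utility of $x^\circ$ falls through zero at speed of order $\varepsilon$. By Lemma 1 and incentive compatibility, the probability of selecting $x^\circ$ can fall by at most $1/4+O(\varepsilon^{3/2}\sqrt n)$. For $\varepsilon$ a small multiple of $n^{-1/3}$, the mechanism errs with constant probability at one end of the path. See Appendix A.4. ∎

## 4 A Near-Parametric Mechanism for Heterogeneous Linear Preferences

We turn to the linear model of Echenique et al. (2026). Utilities are $u_i(x)=\phi(x)^\top\theta_i$ for a known feature map $\phi:\mathcal X\to\mathbb R^d$, and the target is $\theta^\star=\mathbb E[\theta_i]$. The platform draws pairs $(x,y)$ from a known distribution, independently of the labelers.

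Put $\psi=\phi(x)-\phi(y)$. We assume that $\mathbb E[\psi\psi^\top]$ is positive definite, and we change coordinates so that it equals the identity. Let $L$ be the diameter of $\phi(\mathcal X)$ in these coordinates, so that $L\ge\sqrt d$. Unrestricted utilities, up to additive constants, are the special case $d=m-1$.

We give the platform one more tool. For $a\in[-1,1]$, it can display the pair at *dilution* $a$, which produces the drift $a\psi^\top\theta_i$. For example, it can compare the mixtures $\frac{1+a}2x+\frac{1-a}2y$ and $\frac{1-a}2x+\frac{1+a}2y$. Under Assumption 1, the labeler is not told $a$.

Combining several dilutions can cancel the nonlinearity of $\chi$, but this requires counting some answers against the option that was chosen. A labeler who suspected that her answer would be reversed would lie. We arrange that no evidence path, however unlikely, makes lying profitable.

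Let $k=\lceil4\log(2nL)\rceil$ and $\tau=k/(2M^2)$. For $j=1,\dots,2k$, set

$$\vartheta_j=\frac{(2j-1)\pi}{2k},\qquad a_j=\frac{\sin\vartheta_j}{e},\qquad \sigma_j=(-1)^{j+1},\qquad\omega_j=\frac1{4k^2\sin^2(\vartheta_j/2)} .$$

These come from the interpolation formula of Riesz (1914). The weights $\omega_j$ sum to one (Lemma 2 in the appendix).

**Mechanism 2.** Independently for each labeler $i$, draw a pair, with feature difference $\psi$, and use exposure $\tau$.

1. With probability $1/n$, *flag* the labeler without telling her. Show her the undiluted pair in random order, record her choice, and set $G_i=0$.
2. If she is not flagged, draw $j$ with probability $\omega_j$. Display the pair at dilution $a_j$, record her answer $Z$, and put $Y=\sigma_jZ$.
3. In that case, with probability $\|\psi\|/L$ set $G_i=Y\varrho\,\psi/\|\psi\|+g^\perp$, and otherwise set $G_i=0$. Here $\varrho$ has density $re^{-r^2/2}$ on $r>0$, and $g^\perp$ is an independent standard Gaussian vector in the orthogonal complement of $\psi$.

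Define

$$\widehat\theta_n=\frac{eLk}{(n-1)\sqrt\tau}\sum_{i=1}^nG_i,\qquad\hat\nu=\nu_\gamma[\phi^\top\widehat\theta_n].$$

Finally, draw one labeler uniformly. If she is flagged, select the alternative she chose. Otherwise select $\hat x\sim\hat\nu$.

**Theorem 3 (Strategy-proofness at a near-parametric rate).** *For every $n\ge2$ and $\gamma\ge0$, Mechanism 2 is strictly strategy-proof. For an absolute constant $C$ and every population,*

$$\big(\mathbb E\|\widehat\theta_n-\theta^\star\|^2\big)^{1/2}\le\delta_n:=C\,ML\sqrt{\frac{d\log(2nL)}{n}} .$$

*The policy $\hat\nu$ is used with probability $1-1/n$ and satisfies $\max_\nu J_\gamma(\nu)-\mathbb E[J_\gamma(\hat\nu)]\le L\delta_n$. For $\gamma=0$, we have $\mathrm{Reg}_F\le L\delta_n+M/n$.*

*Proof sketch:* The signed average over dilutions extracts the derivative at zero of an entire function, with exponentially small error. Applied to $\chi$, it makes $\widehat\theta_n$ almost unbiased. Applied to the likelihood ratio, it shows that a sincere answer moves $\widehat\theta_n$ along the labeler's own $\theta_i$, up to a small remainder. A move in that direction cannot hurt her. The remainder grows with $|W_\tau|$, but an extreme $W_\tau$ also makes it more likely that she was flagged, in which case sincerity is strictly best. The second effect dominates the remainder for every $W_\tau$. See Appendix A.5. ∎

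Even a platform that observed the $\theta_i$ directly would have worst-case error of order $n^{-1/2}$. The dependence on $n$ in Theorem 3 is therefore optimal up to a factor $\sqrt{\log n}$.

### 4.1 Implementing the utilitarian aggregator

The distortion of a method is the worst-case limiting ratio between the optimal average utility and the average utility it achieves (Gölz et al., 2025). Echenique et al. (2026) obtain distortion one for nonstrategic labelers with a common boundary.

By Theorems 1 and 3, both of our mechanisms with $\gamma=0$ have regret tending to zero uniformly over populations. They therefore have distortion one in dominant strategies, over all populations whose optimal average utility is positive. In Mechanism 2, a labeler with nonconstant utility has no other best response, so her sincerity does not depend on any equilibrium selection.

**Remark 1 (Relation to the impossibility theorems).** There is no conflict with Gibbard (1973), Hylland (1980) or Kleine Buening et al. (2025). A labeler who knows her utility and the displayed pair can fabricate any evidence she likes about named alternatives, and the classical arguments then apply. Under Assumption 1 she may still know her utility and everyone else's ballots. However, she can direct her own ballot only as far as her evidence lets her tell the options apart.

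## 5 Conclusion

With blind comparisons, one answer from each anonymous labeler is enough to approach the utilitarian optimum in dominant strategies and without money. With plain comparisons the optimal rate is $n^{-1/3}$, and response times cannot improve its order. With hidden dilution the rate is parametric up to $\sqrt{\log n}$. When labelers are strategic, the useful role of time is to limit the evidence they receive.

**Limitations and future work.** Assumption 1 fails if labelers can recognize a policy by its style, or can perceive the dilution directly. As in Echenique et al. (2026), utilities are measured in units of a common evidence noise. We do not model costly attention or coalitions, and we have not tested the mechanisms on people. We have not optimized the dependence on $m$, $d$ and $L$. We also do not know whether the logarithm in Theorem 3 is necessary.

## Appendix A: Omitted Proofs

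### A.1 Proof of Theorem 1

**Step 1: Monotonicity.** For $w>0$,

$$\Lambda_w'(v)=e^{-v^2\tau/2}\cosh(vw)\,\big(w-v\tau\tanh(vw)\big).$$

For $0<|v|\le M$ we have $v\tau\tanh(vw)<v^2\tau w\le w$. Hence $\Lambda_w$ is strictly increasing on $[-M,M]$.

**Step 2: The effect of one answer.** Suppose first that $\gamma>0$. Fix a labeler with utility $u$, and fix all other ballots. Let $\nu_g$ be the policy when her ballot is $g$, and let $U(g)=\mathbb E_{\nu_g}[u]$. For a constant $\eta>0$,

$$\partial_zU(g)=\eta\,\nu_g(z)\big(u(z)-U(g)\big),\qquad z\in\mathcal X.$$

Let $\Delta_z$ be the expected change in $U$ when coordinate $z$ goes from $-1$ to $+1$, the other coordinates being uniform. By the fundamental theorem of calculus,

$$\Delta_z=2\,\mathbb E[\partial_zU(\Xi)],\qquad\Xi\sim\mathrm{Uniform}\big([-1,1]^{\mathcal X}\big).$$

The law of $\Xi$ is the same for every $z$. Given the pair $(x,y)$, her gain from answering $+1$ rather than $-1$ is $(\Delta_x-\Delta_y)/2$.

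**Step 3: Sincerity.** Both the gain and the drift change sign when $x$ and $y$ are exchanged. We may therefore replace $\ell_w$ by $\Lambda_w$ in (1). With $s(x)=\sum_y\Lambda_w(u(x)-u(y))$, this gives

$$m(m-1)\,\Gamma(w)=\sum_{x,y}\Lambda_w\big(u(x)-u(y)\big)\frac{\Delta_x-\Delta_y}2=\sum_xs(x)\Delta_x=2\eta\,\mathbb E\big[\operatorname{Cov}_{\nu_\Xi}(s,u)\big].$$

Let $w>0$. By Step 1, $s(x)-s(z)$ has the same sign as $u(x)-u(z)$. For any policy $\nu$,

$$\operatorname{Cov}_\nu(s,u)=\tfrac12\sum_{x,z}\nu(x)\nu(z)\big(s(x)-s(z)\big)\big(u(x)-u(z)\big).$$

Thus $\Gamma(w)\ge0$. The inequality is strict for nonconstant $u$, because $\nu_\Xi$ has full support. Since $\Gamma$ is odd, the mechanism is strictly strategy-proof.

As $\gamma\downarrow0$, the function $U$ converges pointwise and boundedly. Each $\Delta_z$ therefore converges, and $w\,\Gamma(w)\ge0$ holds for $\gamma=0$ as well.

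**Step 4: Regret.** Under sincere answers,

$$\mathbb E[G_i(z)\mid u_i]=\frac1{m(m-1)}\sum_y\chi\big(u_i(z)-u_i(y)\big).$$

Since $0\le1-e^{-t^2/2}\le t^2/2$, we have $|\sqrt{\pi/(2\tau)}\,\chi(v)-v|\le|v|^3\tau/6$. Put $\bar r=\mathrm{AvgUtil}-\frac1m\sum_y\mathrm{AvgUtil}(y)$. It follows that $\|\mathbb E\hat r-\bar r\|_\infty\le M^3\tau/6$.

The ballots are independent and have entries in $[-1,1]$. By Hoeffding's lemma, each coordinate of $\hat r-\mathbb E\hat r$ is sub-Gaussian with variance proxy at most $\pi m^2/(2\tau n)$. Hence

$$\mathbb E\max_z(\hat r-\mathbb E\hat r)(z)\le m\sqrt{\frac{\pi\log m}{\tau n}}.$$

Let $\nu^\star$ maximize $J_\gamma$. The optimality of $\hat\nu$ for $\hat r$ gives

$$J_\gamma(\nu^\star)-J_\gamma(\hat\nu)\le\langle\hat\nu-\nu^\star,\hat r-\bar r\rangle.\tag{4}$$

The expectation of the right side is at most

$$\frac{M^3\tau}{3}+m\sqrt{\frac{\pi\log m}{\tau n}}=\Big(\frac13+\sqrt\pi\Big)Mh\le2.2\,Mh.\qquad∎$$

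### A.2 Proof of Lemma 1

We use the Dambis–Dubins–Schwarz theorem, the Burkholder–Davis–Gundy inequality, and the convergence of a continuous local martingale on the event that its quadratic variation stays bounded (Revuz and Yor, 1999, Chapters IV and V).

In the filtration of $(W,B')$, the posterior mean of $S$ is $p_s=\tanh(\kappa W_s)$. It satisfies

$$dp_s=\kappa(1-p_s^2)\,d\beta_s,$$

where $\beta_s=W_s-\kappa\int_0^sp_r\,dr$ is a Brownian motion. In the same way, a strong labeler's evidence solves

$$d\widehat W_t=\tanh(\widehat W_t)\,dt+d\hat\beta_t,\qquad\widehat W_0=0,\tag{5}$$

for a Brownian motion $\hat\beta$. The drift is Lipschitz, so (5) determines the law.

**Step 1: Construction.** The labeler alternates between a *saving* mode, $I_s=1$, and a *spending* mode, $I_s=0$. Put $\rho_s=1+\varepsilon-2\varepsilon I_s$, and define

$$q_s=\int_0^s\frac{dp_r}{\kappa\rho_r},\qquad R_s=\int_0^sI_r\,dq_r,\qquad K_s=\int_0^s\frac{(1-p_r^2)^2}{\rho_r^2(1-q_r^2)^2}\,dr,$$

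up to the time $\zeta=\inf\{s:|q_s|=1\text{ or }|R_s|=1\}$. Here $q_s$ is the fictitious posterior, and $K_s$ is the time at which she will report it.

Call $K_s-s$ the *lead*. She starts in saving mode. She switches to spending when the lead reaches $\varepsilon^2$, and back to saving when it falls to $0$.

Between switches, $q$ and $R$ are affine functions of $p$. The lead falls at rate at most one, so each completed spending phase lasts at least $\varepsilon^2$. Switches therefore cannot accumulate, and the construction is well defined path by path.

For $s\le\zeta$ we have

$$p_s=\kappa\big((1+\varepsilon)q_s-2\varepsilon R_s\big),\qquad\text{so that}\qquad p_s^2\le\tfrac12q_s^2+\tfrac12\varepsilon^2.\tag{6}$$

Since $p_s\to S$, this shows that $\zeta<\infty$ almost surely.

Set $I_s=0$ for $s\ge\zeta$. If $|q_\zeta|<1$, continue after $\zeta$ with $dq=(1-q^2)\,dB'$ and $dK=ds$. If $|q_\zeta|=1$, the construction ends at $\zeta$.

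**Step 2: The lead stays nonnegative.** Before $\zeta$, (6) gives

$$\frac{1-p^2}{1-q^2}\ge1-\frac{\varepsilon^2}2+\frac{(1-\varepsilon^2)q^2}{2(1-q^2)}\ge1-\frac{\varepsilon^2}2+\frac{q^2}4 .$$

Using $x^2\ge2x-1$, we obtain $\dot K\ge(1-\varepsilon^2+q^2/2)/\rho^2$. In saving mode this is at least $(1+\varepsilon)/(1-\varepsilon)>1$, so the lead increases. Spending stops when the lead reaches zero. Hence $K_s\ge s$ throughout.

In either mode, before $\zeta$,

$$\frac1{\dot K}\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac1{1+q^2/2}\le(1+3\varepsilon)\Big(1-\frac{q^2}3\Big)\le1+3\varepsilon-\frac{q^2}3 .\tag{7}$$

**Step 3: The law of the report.** The local martingale $N=\int dq/(1-q^2)$ has quadratic variation $K$. Itô's formula gives

$$\operatorname{artanh}q_s=N_s+\int_0^sq_r\,dK_r .$$

If $K$ stays bounded as $s\uparrow\zeta$, the right side converges to a finite limit. So $|q_\zeta|=1$ forces $K_s\to\infty$ as $s\uparrow\zeta$. In all cases, $K$ is a continuous, strictly increasing map from its lifetime onto $[0,\infty)$.

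Let $A$ be the inverse of $K$, and define

$$\hat q_t=q_{A_t},\qquad\widehat W_t=\operatorname{artanh}\hat q_t .$$

By the Dambis–Dubins–Schwarz theorem, $\hat\beta_t=N_{A_t}$ is a Brownian motion. Thus $\widehat W$ solves (5), which proves property 2.

Step 2 gives $A_t\le t$. Negating $(W,B')$ negates $p$, $q$ and $R$, and leaves $I$ and $K$ unchanged. This proves property 1.

**Step 4: Little time is spent saving.** Let $t\ge\varepsilon$, and suppose $I_{A_t}=1$. Then $A_t<\zeta$ and the lead is at most $\varepsilon^2$. By (7),

$$\varepsilon^2\ge t-A_t\ge\int_0^t\Big(\frac{\hat q_r^2}3-3\varepsilon\Big)dr .$$

Hence $\int_0^t\hat q_r^2\,dr\le\delta t$, where $\delta=12\varepsilon\le1/4$.

Put $\lambda=1/(4\delta)\ge1$. By (5) and Itô's formula,

$$\mathcal E_t=(\cosh\widehat W_t)^{-\lambda}\exp\Big(\frac{\lambda t}2-\frac{\lambda(\lambda-1)}2\int_0^t\hat q_r^2\,dr\Big)$$

is a nonnegative local martingale with $\mathcal E_0=1$.

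On the event $\int_0^t\hat q_r^2\,dr\le\delta t$, there is a time $t'\in[t/2,t]$ with $\hat q_{t'}^2\le2\delta$. At that time,

$$\mathcal E_{t'}\ge(1-2\delta)^{1/(8\delta)}\exp\Big(\frac{\lambda t}4-\frac{\lambda^2\delta t}2\Big)\ge\tfrac12e^{\lambda t/8}.$$

The maximal inequality for nonnegative supermartingales now gives

$$\mathbb P(I_{A_t}=1)\le2e^{-t/(384\varepsilon)}\qquad\text{for }t\ge\varepsilon .$$

Since $d\langle q\rangle=(1-q^2)^2\,dK\le dK$, we have $\langle R\rangle_\zeta\le\int_0^\infty I_{A_t}\,dt$. By Minkowski's inequality,

$$\|\langle R\rangle_\zeta\|_3\le\int_0^\infty\mathbb P(I_{A_t}=1)^{1/3}\,dt\le C_1\varepsilon .$$

The Burkholder–Davis–Gundy inequality then yields $\|R_\zeta\|_6\le C_2\sqrt\varepsilon$. Both constants are absolute.

**Step 5: Influence.** The process $\widehat W$ is a function of $B'$ and of $W$ stopped at $\zeta$. The conditional mean of $S$ given these is $p_\zeta$. Hence

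$$\mathbb E[Sf(\widehat W)]=\mathbb E[p_\zeta f(\widehat W)].$$

If $|q_\zeta|=1$, then $\widehat S=\lim_t\hat q_t=q_\zeta$. Otherwise $|R_\zeta|=1$. In both cases $|q_\zeta-\widehat S|\le2|R_\zeta|^3$. By (6),

$$\big\|p_\zeta-\kappa(1+\varepsilon)\widehat S\big\|_2\le\|R_\zeta\|_6^3+\varepsilon\|R_\zeta\|_2\le(C_2^3+C_2)\,\varepsilon^{3/2}.$$

The Cauchy–Schwarz inequality gives (3). ∎

### A.3 Proof of Corollary 1

Let $f(W)$ be the conditional mean of the strong labeler's score given her evidence. It is square integrable. Put $I^{\rm s}=\mathbb E[SX\mid\text{strong}]>0$.

A weak labeler can run the strong labeler's strategy on $\widehat W$. By (3), she then obtains

$$\mathbb E[SX]\ge\kappa(1+\varepsilon)I^{\rm s}-C_0\varepsilon^{3/2}\|f(\widehat W)\|_2.$$

This exceeds $\kappa I^{\rm s}$ for small $\varepsilon$, and her optimal strategy does at least as well. An unbiased score would instead give $I^{\rm s}=1$ and $\mathbb E[SX\mid\text{weak}]=\kappa$. ∎

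### A.4 Proof of Theorem 2

Take $M=1$, and set $\varepsilon=\min\{1/48,(2C_0)^{-2/3}\}\,n^{-1/3}$.

**Step 1: Reduced form.** Under (2), the pair shown to labeler $i$ produces the drift $\xi_iV_i$, where $\xi_i\in\{+1,-1,0\}$ is chosen before she receives any evidence.

Let $E_i(t)=V_it+B_i(t)$ and $D_i=(\iota_i,E_i)$. We may realize her evidence as $\xi_iE_i$ when $\xi_i\ne0$. When $\xi_i=0$, we realize it as an independent Brownian motion, which we include in the platform's seed.

Under truthful reporting, the probability of selecting $x^\circ$ given the data is then a fixed measurable function $\Pi(D_1,\dots,D_n)\in[0,1]$.

**Step 2: A path of populations.** Let $\mathbb P^{\rm w}$ and $\mathbb P^{\rm s}$ be the laws of $D_i$ for a weak and a strong labeler with a fair sign. Under both laws, $S$ is almost surely determined by the path.

For $r\in[-1/2,1/2]$, let $F_r$ be the population under which $D_i$ has law

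$$\tfrac12(1+rS)\,d\mathbb P^{\rm w}+\tfrac12\big(1-\kappa(1+\varepsilon)rS\big)\,d\mathbb P^{\rm s}.\tag{8}$$

Under $F_r$, we have $\mathrm{AvgUtil}(x^\circ)=-\kappa\varepsilon r/2$. Every other alternative has average utility zero.

Put $P(r)=\mathbb E_r[\Pi]$, which is a polynomial in $r$. For fixed $r$, define

$$g_i(D)=\mathbb E_r[\Pi(D,D_{-i})]-P(r),$$

$$I_i^{\rm w}=\mathbb E^{\rm w}[Sg_i],\qquad I_i^{\rm s}=\mathbb E^{\rm s}[Sg_i],\qquad s_i^2=\mathbb E^{\rm s}[g_i^2].$$

Differentiating the product of the measures (8) gives

$$P'(r)=\tfrac12\sum_{i=1}^n\big(I_i^{\rm w}-\kappa(1+\varepsilon)I_i^{\rm s}\big).\tag{9}$$

The variables $g_i(D_i)$ are the projections of $\Pi-P(r)$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbb E_r[g_i^2]\le\operatorname{Var}_r(\Pi)\le1/4$. The measure (8) is at least $\frac14\mathbb P^{\rm s}$. Therefore $\sum_is_i^2\le1$, and

$$\sum_is_i\le\sqrt n.\tag{10}$$

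**Step 3: The incentive constraint.** Let labeler $i$ be weak, and let the others be truthful and drawn from $F_r$. Her expected utility is $\kappa\,\mathbb E[S_i\mathbf 1\{\hat x=x^\circ\}]$. Under truthful reporting it equals $\kappa I_i^{\rm w}$.

Suppose she instead claims to be strong and reports $\Psi$ applied to her evidence. This is feasible by property 1 of Lemma 1. It is also well defined when the drift is zero, because the laws for different drifts are equivalent on finite time intervals.

The variable $\xi_i$ is independent of $(S_i,E_i,B')$. If $\xi_i\ne0$, her report is

$$\Psi(\xi_iE_i,B')=\xi_i\widehat E,\qquad\text{where }\widehat E=\Psi(E_i,\xi_iB').$$

This is the truthful report of a labeler with data $(1,\widehat E)$.

If $\xi_i=0$, put $\widehat E=\Psi(E_i,B')$. On this event, both the actual outcome and the outcome under data $(1,\widehat E)$ are independent of $S_i$. Both therefore contribute zero to her expected utility.

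The pair $(S_i,\widehat E)$ has the law of $(S,\widehat W)$ in Lemma 1. It is independent of the seed and of $D_{-i}$. Her deviation thus earns $\kappa\,\mathbb E[Sg_i(1,\widehat W)]$. Definition 2 and (3) give

$$I_i^{\rm w}\ge\kappa(1+\varepsilon)I_i^{\rm s}-C_0\varepsilon^{3/2}s_i-\frac1{2n}.\tag{11}$$

**Step 4: Conclusion.** By (9), (10), (11) and the choice of $\varepsilon$,

$$P'(r)\ge-\tfrac12\big(C_0\varepsilon^{3/2}\sqrt n+\tfrac12\big)\ge-\tfrac12 .$$

Hence $P(1/2)+1-P(-1/2)\ge1/2$.

The regrets under $F_{1/2}$ and $F_{-1/2}$ are $\frac{\kappa\varepsilon}4P(1/2)$ and $\frac{\kappa\varepsilon}4(1-P(-1/2))$, respectively. One of them is at least $\kappa\varepsilon/16=\varepsilon/64$. ∎

### A.5 Proof of Theorem 3

**Lemma 2.** *The weights $\omega_j$ sum to one. The functional $\mathcal Df=\sum_j\omega_j\sigma_jf(a_j)$ vanishes on even functions. For every entire function $f$,*

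$$\Big|\mathcal Df-\frac{f'(0)}{ek}\Big|\le e^{-k}\max_{a\in\mathbb C,\,|a|=1}|f(a)| .$$

*Proof.* The formula of Riesz (1914) states that every trigonometric polynomial $T$ of degree at most $k$ satisfies

$$T'(0)=\frac1{4k}\sum_{j=1}^{2k}\frac{(-1)^{j+1}}{\sin^2(\vartheta_j/2)}\,T(\vartheta_j)=k\sum_{j=1}^{2k}\omega_j\sigma_jT(\vartheta_j).$$

Taking $T(\vartheta)=\sin k\vartheta$ gives $\sum_j\omega_j=1$. The map $j\mapsto2k+1-j$ preserves $\omega_j$ and negates $a_j$ and $\sigma_j$, so $\mathcal D$ vanishes on even functions.

For a polynomial $P$ of degree at most $k$, taking $T(\vartheta)=P(e^{-1}\sin\vartheta)$ gives $\mathcal DP=P'(0)/(ek)$. Apply this to the Taylor polynomial of $f$. By Cauchy's estimates, the remainder on $|a|\le1/e$ is at most $\sum_{l>k}e^{-l}\le e^{-k}$ times the maximum of $|f|$ on the unit circle. ∎

Throughout the rest of the proof, $v=\psi^\top\theta$. Since $|v|\le M$, we have $v^2\tau/2\le k/4$.

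**Step 1: The ballot.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Given $(Y,\psi)$, an unflagged labeler's ballot has an atom of mass $1-\|\psi\|/L$ at zero. Elsewhere it has density $\frac{\sqrt{2\pi}}L(Y\psi^\top g)_+\varphi(g)$. In particular,

$$\mathbb E[G_i\mid Y,\psi]=\sqrt{\frac\pi2}\,\frac{Y\psi}L,\qquad\mathbb E\|G_i\|^2\le d+1.\tag{12}$$

The laws for $Y=+1$ and $Y=-1$ differ by the signed density $\frac{\sqrt{2\pi}}L(\psi^\top g)\varphi(g)$.

**Step 2: The effect of one answer.** Fix a labeler with preference vector $\theta\ne0$, since for $\theta=0$ every answer is optimal. Fix the questions, flags, answers and ballots of the others. Let $U(g)$ be her expected utility under $\hat\nu$ when her ballot is $g$, and put

$$\Delta=\frac{\sqrt{2\pi}}L\int g\,U(g)\varphi(g)\,dg .$$

By Step 1, changing $Y$ from $-1$ to $+1$ changes the mean of $U$ by $\psi^\top\Delta$. We claim that

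$$|\psi^\top\Delta|\le L\|\theta\|\qquad\text{and}\qquad\theta^\top\Delta\ge0.\tag{13}$$

The first inequality holds because the values of $U$ lie in an interval of length $L\|\theta\|$.

For the second, moving $g$ in direction $\theta$ adds a positive multiple of her own utility $u$ to the estimated reward. For $\gamma>0$, the derivative of $U$ in this direction is a positive multiple of $\operatorname{Var}_{\hat\nu}(u)$. So $U$ is nondecreasing along $\theta$, and this persists for $\gamma=0$ by taking limits. Pairing each $g$ with its reflection in $\theta^\perp$ gives $\int(\theta^\top g)U(g)\varphi(g)\,dg\ge0$.

If she is unflagged and has index $j$, her gain from answering $+1$ rather than $-1$ is $\alpha\sigma_j\psi^\top\Delta$. Here $\alpha\in(0,1]$ is the fraction of labelers who are then unflagged. If she is flagged and sees the order $a\in\{\pm1\}$, her gain is $av/n$. By (1) and the symmetry in Lemma 2,

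$$\Gamma(w)=\Big(1-\frac1n\Big)\alpha\,\mathbb E_\psi\Big[\psi^\top\Delta\sum_j\omega_j\sigma_j\Lambda_w(a_jv)\Big]+\frac1{n^2}\,\mathbb E_\psi\big[v\Lambda_w(v)\big].\tag{14}$$

**Step 3: Sincerity.** The function $\Gamma$ is odd, so let $w>0$. Put $H=\mathbb E_\psi[\sinh(|v|w)]$. This is positive because $\mathbb E_\psi[v^2]=\|\theta\|^2>0$.

The entire function $a\mapsto\Lambda_w(av)$ has derivative $vw$ at zero. On the unit circle its modulus is at most $e^{k/4}\sinh(|v|w)$. By Lemma 2, (13) and $\mathbb E[\psi\psi^\top]=\mathrm{Id}$, the first expectation in (14) is at least

$$\frac w{ek}\,\theta^\top\Delta-L\|\theta\|e^{-3k/4}H\ \ge\ -L\|\theta\|e^{-3k/4}H .$$

For the second expectation, note that

$$\mathbb E_\psi|v|\ge\frac{\mathbb E_\psi[v^2]}{L\|\theta\|}=\frac{\|\theta\|}{L}.$$

The variables $|v|$ and $\sinh(|v|w)$ are increasing functions of $|v|$, so they are nonnegatively correlated. Therefore

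$$\mathbb E_\psi[v\Lambda_w(v)]\ge e^{-k/4}\,\mathbb E_\psi\big[|v|\sinh(|v|w)\big]\ge e^{-k/4}\frac{\|\theta\|}LH .$$

Since $e^{-k/2}\le(2nL)^{-2}$, we conclude that

$$\Gamma(w)\ge e^{-k/4}\|\theta\|H\Big(\frac1{n^2L}-Le^{-k/2}\Big)>0 .$$

This proves strict strategy-proofness.

**Step 4: Estimation error.** The entire function $a\mapsto\sqrt{\pi/(2\tau)}\,\chi(av)$ has derivative $v$ at zero. Since

$$\chi(av)=\sqrt{2/\pi}\int_0^{av\sqrt\tau}e^{-z^2/2}\,dz,$$

its modulus on the unit circle is at most $Me^{k/4}$. For a sincere unflagged labeler, Lemma 2 gives

$$\Big|\,ek\sqrt{\frac\pi{2\tau}}\;\mathbb E[Y\mid\psi,\theta]-\psi^\top\theta\,\Big|\le ekMe^{-3k/4}\le4Me^{-k/2}\le\frac M{n^2}.$$

By (12), $\mathbb E\widehat\theta_n=ek\sqrt{\pi/(2\tau)}\;\mathbb E[\psi Y\mid\text{unflagged}]$. Moreover, $\mathbb E[\psi\psi^\top\theta]=\theta^\star$, and $\mathbb E|z^\top\psi|\le1$ for every unit vector $z$. Hence

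$$\|\mathbb E\widehat\theta_n-\theta^\star\|\le M/n^2.$$

The ballots are independent, so (12) also gives

$$\mathbb E\|\widehat\theta_n-\mathbb E\widehat\theta_n\|^2\le\frac{e^2L^2k^2}{(n-1)^2\tau}\,n(d+1)\le\frac{16e^2M^2L^2kd}n .$$

These two bounds prove the stated estimate.

**Step 5: Welfare.** Apply (4) with $\hat r=\phi^\top\widehat\theta_n$ and $\bar r=\phi^\top\theta^\star$. The mean feature vectors of any two policies are at distance at most $L$. Thus

$$\max_\nu J_\gamma(\nu)-J_\gamma(\hat\nu)\le L\|\widehat\theta_n-\theta^\star\|,$$

and the right side has expectation at most $L\delta_n$. A flagged labeler decides the outcome with probability $1/n$. For $\gamma=0$, this adds at most $M/n$ to the regret. ∎
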